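# Approximately Collapsible IDA: Average-Case Bounds That Do Not Depend on Clique Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

IDA lists the possible causal effects of a treatment by going through its possible parental sets, and a clique of $d$ neighbors produces $2^d$ of them. Collapsing and minimal enumeration remove only exact duplicates, so they may remove nothing. We show that much more can be removed if a small error, averaged over the DAGs in the Markov equivalence class, is allowed. Suppose that the chain component of the treatment has $r$ maximal cliques. For a bounded target and a binary treatment with fixed overlap, the orientations of $(re^{1/\varepsilon})^{O(1)}$ edges at the treatment determine the effect up to mean absolute error $\varepsilon$, however large the cliques are. This is optimal up to the constant in the exponent. For standardized linear models with bounded condition number, a number of edges polynomial in $r$ and $1/\varepsilon$ suffices. In both settings, for every CPDAG and fixed $\varepsilon$, polynomially many adjustments give a table of the effects of all DAGs with the same average accuracy.

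## 1 INTRODUCTION

Observational data often determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class, which is represented by a completed partially directed acyclic graph (CPDAG). The effect of a treatment on a target then depends on which member of the class is true. The IDA framework of Maathuis et al. (2009) reports one effect for each member. It needs one adjustment for each possible parental set of the treatment, and the number of these sets is exponential in the size of the largest clique of neighbors.

Several papers reduce this work. Liu et al. (2020) introduced uniform collapsibility and characterized the neighbors that can be subtracted from all parental sets at once. Guo & Perković (2021) enumerated the distinct effects without repetition. Witte et al. (2020) replaced parental sets by optimal adjustment sets, and Deng et al. (2026) reduced the graph before enumerating. All of these methods preserve every possible effect exactly. If $d$ neighbors form a clique and each is a parent of the target, as is the treatment, there are $2^d$ distinct effect functionals, and no exact method can shorten the list.

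In this paper, we ask how many neighbors must be retained when the effect is wanted only approximately. The error is averaged uniformly over the equivalence class, which is the weighting in the multiset of global IDA. We consider one treatment, a given CPDAG and no latent variables. Under overlap and for a bounded target, the worst-case answer for small $\varepsilon$ is

$$(r\,e^{1/\varepsilon})^{\Theta(1)},$$

where $r$ is the number of maximal cliques in the treatment's chain component (Theorems 1 and 3). The sizes of the cliques play no role. For well-conditioned linear models the dependence on $1/\varepsilon$ is polynomial (Theorem 2). We also give a modification of IDA that, at fixed average accuracy, makes polynomially many adjustments on every CPDAG (Theorem 4).

The proof covers the equivalence class by at most $r^2$ subclasses, in each of which the treatment has a uniformly random position within a clique. Within a subclass we use the hypercontractive method behind the junta theorems of Friedgut (1998) and Austin (2016). The closest analytic result is that of Kalai & Lifshitz (2025): a monotone Boolean function whose Shapley values are all at most $\tau$ has a threshold interval of length $O(1/\log(1/\tau))$. We need a version for real-valued, non-monotone functions that may have influential variables.

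## 2 PRELIMINARIES

### 2.1 NOTATION AND DEFINITIONS

Let $\mathcal G^*$ be a CPDAG and $[\mathcal G^*]$ its class of DAGs. Fix a treatment $X$ and a different vertex $Y\notin pa(X,\mathcal G^*)$. Write $P=pa(X,\mathcal G^*)$, let $N$ be the set of vertices joined to $X$ by undirected edges, and assume $d=|N|\ge1$.

The chain component $H$ containing $X$ is a connected chordal graph. The members of $[\mathcal G^*]$ are obtained by orienting the chain components separately, without directed cycles or v-structures (Andersson et al., 1997). We write $r$ for the number of maximal cliques of $H$, which is at most its number of vertices. A *minimal separator* is a set that is inclusion-minimal among those separating some pair of vertices.

Throughout, $\mathcal G$ is uniformly distributed on $[\mathcal G^*]$ and $S_{\mathcal G}=pa(X,\mathcal G)\cap N$. Logarithms are natural, and $C,c$ denote positive universal constants.

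### 2.2 THE IDA FRAMEWORK

The possible values of $S_{\mathcal G}$ form the family $\mathcal S$ of cliques in $N$, including $\emptyset$ (Maathuis et al., 2009; Liu et al., 2020). Let $\theta(S)$ be the effect when the parental set is $P\cup S$. If $Y\in S$, then $\theta(S)=0$. For $Y\notin S$ we consider two settings.

**Binary setting.** Here $X\in\{0,1\}$ and $Y\in[0,1]$. Each propensity $e_S=\Pr(X=1\mid P,S)$ lies in $[\eta,1-\eta]$ for some overlap constant $\eta>0$, and
$$\theta(S)=E\{E(Y\mid X=1,P,S)-E(Y\mid X=0,P,S)\}.$$

**Linear setting.** All variances are finite, and each covariance matrix of $(X,P,S)$ is nonsingular. The effect $\theta(S)$ is the coefficient of $X$ in the least squares regression of $Y$ on $1,X,P,S$. The distribution may be an empirical one, so our upper bounds also apply to the regression estimates computed by IDA.

### 2.3 VARIATION

Errors will be measured against the *variation*
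$$V=\max\sum_{j=1}^m|\theta(S_j)-\theta(S_{j-1})|,$$
where the maximum is over all chains $S_0\subset\dots\subset S_m$ in $\mathcal S$. By comparison with $\theta(\emptyset)$, any two possible effects differ by at most $2V$.

**Lemma 1** *In the binary setting, $V\le\sqrt{2/\eta}$. In the linear setting, $V\le2\,\mathrm{sd}(Y)/\sigma$, where $\sigma^2$ is the least residual variance of $X$ regressed on $1,P,S$, over $S\in\mathcal S$ with $Y\notin S$.*

This lemma is the argument behind the omitted-variable bound of Chernozhukov et al. (2021), applied along a chain, and we claim no novelty for it. All proofs are in Appendix A.

## 3 APPROXIMATE COLLAPSIBILITY FOR POSSIBLE PARENTAL SETS

### 3.1 APPROXIMATE UNIFORM COLLAPSIBILITY

**Definition 1 (Collapsing Error)** *The error of retaining a set $J\subseteq N$ is*
$$\mathrm{err}(J)=\min_g E\,|\theta(S_{\mathcal G})-g(S_{\mathcal G}\cap J)|,$$
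*where $g$ ranges over the real functions on the subsets of $J$.*

Thus $\mathrm{err}(J)$ is the uncertainty that remains once the edges between $X$ and $J$ have been oriented. By Markov's inequality, the best $g$ is within $\mathrm{err}(J)/\delta$ of the effect for all but a fraction $\delta$ of the DAGs. If $Z$ is uniformly subtractable in the sense of Liu et al. (2020), then the causal effects satisfy $\mathrm{err}(N\setminus Z)=0$.

Definition 1 relaxes their notion in two ways. It averages over DAGs, and it does not require $g$ to be the result of adjusting for $P\cup(S\cap J)$. The next example shows that both relaxations are needed.

**Example 1** *Let $H$ be the complete graph on $X,Z_1,\dots,Z_d$. Let every vertex of $H$ point to $Y$, and add an independent fair bit $W$ whose only edge is $W\to Y$. The resulting graph is a CPDAG.*

*Take a nonempty family $\mathcal F$ of nonempty subsets of $N$, and share a fair bit $U$ as in Ito et al. (1989). That is, independently for each $F\in\mathcal F$, give the members of $F$ one bit each, uniformly subject to these bits having parity $U$. The variable $Z_i$ consists of the bits it receives. Set $Y=U$ and $\Pr(X=1\mid Z_1,\dots,Z_d)=(1+2U)/4$. If $S$ contains a member of $\mathcal F$, it determines $U$ and $\theta(S)=0$. Otherwise it is independent of $(U,X)$ and $\theta(S)=1/2$.*

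*For $\mathcal F=\{N\}$ and any $J\ne N$, the parental sets $J$ and $N$ agree on $J$, but their effects differ by $1/2$. So accuracy on every DAG requires all neighbors.*

*Now let $d$ be odd and let $\mathcal F$ consist of the sets larger than $d/2$. Adjusting for at most $d/2$ neighbors always gives $1/2$, although the effect is $0$ in half of the DAGs. So the adjustment sets themselves cannot be made small.*

### 3.2 BLOCKS

We first describe the distribution of $S_{\mathcal G}$. In this subsection parents are taken within $H$, and $fa(v)=pa(v)\cup\{v\}$.

**Definition 2 (Block)** *A block is a pair $b=(A,K)$, where $K$ is a maximal clique of $H$ containing $X$, and $A\subseteq K\setminus\{X\}$ is empty or a minimal separator of $H$. Its free set is $B=K\setminus(A\cup\{X\})$. The subclass $\Omega_b$ consists of the DAGs in which*

1. *$A\subseteq pa(v)\subseteq K$ for every $v\in K\setminus A$, and*
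2. *$A\ne fa(u)$ for every vertex $u$ of $H$.*

Let $\nu_b$ be the law of the following random set. Draw $t$ uniformly from $[0,1]$, take all of $A$, and add each element of $B$ independently with probability $t$.

**Proposition 1** *There are at most $r^2$ blocks, and their subclasses cover $[\mathcal G^*]$. Conditionally on $\mathcal G\in\Omega_b$, the set $S_{\mathcal G}$ has law $\nu_b$. Moreover, $\sum_b\Pr(\mathcal G\in\Omega_b)\le2$.*

Choosing a clique and then ordering it is the idea behind the counting algorithm of Wienöbst et al. (2023). Here the subclasses may overlap, which keeps the order exactly uniform at the cost of a factor two.

**Example 2** *Let $H$ consist of the triangles $\{X,Z_0,Z_1\}$ and $\{X,Z_0,Z_2\}$. It has ten admissible orientations and two blocks, both with $A=\emptyset$. Each subclass contains six orientations. The two orientations in which $X$ and $Z_0$ come first belong to both.*

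### 3.3 CONSTRUCTIONS AND BOUNDS

We choose neighbors for one block (Proposition 2), merge the choices into a common set (Proposition 3), and then bound its size from both sides (Theorems 1–3).

Fix a block, and add the elements of $B$ to $A$ in a uniformly random order. Let $\phi_i$ be the mean absolute change in $\theta$ at the step where $i$ is added. Then $\sum_i\phi_i\le V$. For $J\subseteq B$, let
$$\Delta_b(J)=E|\theta(S)-\theta(S')|,$$
where $S\sim\nu_b$ and $S'$ is a conditionally independent copy of $S$ given $S\cap J$.

**Proposition 2** *Let $J\subseteq B$ have size $k\ge2$, and suppose that $\phi_i\le2V/k$ for all $i\in B\setminus J$. Then $\Delta_b(J)\le32V/\log k$.*

The $k$ neighbors with the largest $\phi_i$ always satisfy the hypothesis. Proposition 2 is an approximate counterpart of Theorem 3 of Liu et al. (2020), by which individually subtractable neighbors can be subtracted together. Adding up the individual changes would not prove it, because the discarded $\phi_i$ may sum to nearly $V$. Their combined contribution is instead nearly determined by the retained neighbors and the position of $X$ in the order, and the retained neighbors reveal that position.

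**Proposition 3** *Suppose that each of the $M$ blocks has a subset $J_b$ of its free set with $\Delta_b(J_b)\le\gamma$. For every integer $L\ge2$ there is a set $J\subseteq N$ such that*
$$|J|\le\sum_b|J_b|+ML^5+2M^2L,\qquad \mathrm{err}(J)\le4\gamma+\frac{8(M+3)V}{L}.$$

**Theorem 1** *For every CPDAG, every function $\theta:\mathcal S\to\mathbb R$ and every $\varepsilon\in(0,1]$, there is a set $J\subseteq N$ such that*
$$|J|\le r^{12}e^{C/\varepsilon}\qquad\text{and}\qquad \mathrm{err}(J)\le\varepsilon V.$$

By Lemma 1, neither bound depends on $d$ once $r$ and the overlap are fixed. Apart from overlap and boundedness, the binary setting allows arbitrary mechanisms and arbitrary dependence among the neighbors. Linear structure gives a better rate.

**Theorem 2** *In the linear setting, let all variables have unit variance. Suppose that the covariance matrices of the sets $\{X,Y\}\cup P\cup S$, for $S\in\mathcal S$, have all their eigenvalues in one interval $[\lambda,\kappa\lambda]$ with $\lambda>0$. For every $\varepsilon\in(0,1/2]$ there is a set $J\subseteq N$ such that*
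$$|J|\le r^{12}(\kappa/\varepsilon)^{C\sqrt\kappa}\qquad\text{and}\qquad\mathrm{err}(J)\le\varepsilon.$$

In general, only the constants in the exponents of Theorem 1 can be improved.

**Theorem 3** *For every $r_0\ge1$ and $\varepsilon\in(0,c]$, there is a CPDAG with $r\le r_0$ and a faithful distribution of binary variables, with overlap $\eta=1/4$, for which $\mathrm{err}(J)\le\varepsilon$ implies $|J|\ge(r_0e^{1/\varepsilon})^{c}$.*

## 4 ALGORITHM

When $r$ is large, it is cheaper to keep a separate table for each block than to merge the retained sets. Algorithm 1 does so. It uses the distribution only through evaluations of $\theta$, and it does not need to know $V$.

**Algorithm 1** The approximately collapsible IDA algorithm

**Require:** A CPDAG $\mathcal G^*$, a treatment $X$, a routine evaluating $\theta$, and an integer $k\ge2$.
**Ensure:** Sets $J_b$ and a table $\Theta$.

1. Set $n=\lceil k^2\log(dk)\rceil$, and list the blocks using a clique tree of $H$.
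2. **for** each block $b=(A,K)$ with free set $B$ **do**
3. &emsp;draw $n$ independent uniform orders of $B$, and evaluate $\theta$ along each resulting chain from $A$ to $A\cup B$;
4. &emsp;let $\hat\phi_i$ be the average absolute change when $i$ is added;
5. &emsp;let $J_b$ consist of the $\min(k,|B|)$ elements with the largest $\hat\phi_i$;
6. &emsp;for each $x\subseteq J_b$, draw $S$ from $\nu_b$ given $S\cap J_b=x$, and store $\Theta[b,x]=\theta(S)$.
7. **end for**

The draw in line 6 only requires sampling $t$ from $\mathrm{Beta}(1+|x|,1+|J_b|-|x|)$ and then sampling the remaining elements of $B$. To look up a DAG $\mathcal G$, take any block $b$ with $\mathcal G\in\Omega_b$ and return $\hat\theta(\mathcal G)=\Theta[b,S_{\mathcal G}\cap J_b]$. Appendix A.3 finds such a block by following one directed path.

**Theorem 4** *For every CPDAG and every $\theta$, Algorithm 1 makes at most $r^2\{(d+1)n+2^k\}$ evaluations of $\theta$, and*
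$$E|\hat\theta(\mathcal G)-\theta(S_{\mathcal G})|\le66V/\log k.$$
*The expectation is over $\mathcal G$ and the random choices of the algorithm.*

For a fixed accuracy relative to $V$, the number of adjustments is therefore $O(r^2d\log(2d))$.

## 5 CONCLUDING REMARKS

Exact collapsibility relies on paths that are absent from the graph. Approximate collapsibility also holds in dense graphs: under overlap, a large clique creates exponentially many effects, but on average over the class a bounded number of orientations nearly determines the effect.

The results have limits. They do not control the smallest and largest possible effects, and they do not shorten the adjustment sets. The error is relative to the values of $\theta$ supplied, so it excludes estimation error. The constants are large, and no simulations are reported. The best exponent of $r$ remains open, as do the extensions to joint interventions and to background knowledge.

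# Supplementary Material

## A PROOFS

### A.1 PRELIMINARIES

We use two facts about a connected chordal graph with $r$ maximal cliques (Blair & Peyton, 1993). It has at most $r-1$ minimal separators. By the running intersection property, its maximal cliques can be ordered so that each contains a vertex belonging to no earlier one.

Let $B$ be a finite set, and let $\mu_t$ include each element independently with probability $t$. For a function $f$ on the subsets of $B$, put
$$D_if(S)=f(S\cup\{i\})-f(S\setminus\{i\}),\qquad I_i(f,t)=E_{\mu_t}|D_if|,\qquad I(f,t)=\sum_iI_i(f,t).$$
Give the elements independent uniform arrival times $\tau_i\in[0,1]$, and let $S_t=\{i:\tau_i\le t\}$. Conditioning on $\tau_i$ shows that the mean absolute jump of $f(S_t)$ at the arrival of $i$ is $\phi_i=\int_0^1I_i(f,t)\,dt$. Hence $\int_0^1 I(f,t)\,dt$ is at most the variation of $f$. Summing the jumps in $(s,t]$ gives
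$$E|f(S_t)-f(S_s)|\le\int_s^tI(f,y)\,dy.\tag{1}$$

For $J\subseteq B$, let $\Delta_t(f,J)=E|f(S)-f(S')|$, where $S,S'\sim\mu_t$ agree on $J$ and are independent outside $J$. Let $\Delta(f,J)$ be the same quantity for two sets with law $\int_0^1\mu_t\,dt$ that are conditionally independent given their common intersection with $J$.

Fix $0<t<1$ and put $v=t(1-t)$. Let $\hat u(T)$ be the coefficients of a function $u$ in the orthonormal basis $\prod_{i\in T}(1_{i\in S}-t)/\sqrt v$ of $L^2(\mu_t)$. For the pair $S,S'$ defining $\Delta_t$, we have
$$E(u(S)-u(S'))^2=2\sum_{T\not\subseteq J}\hat u(T)^2,\qquad v\|D_iu\|_2^2=\sum_{T\ni i}\hat u(T)^2.\tag{2}$$
More precisely, the coefficient of $D_iu$ at $T\setminus\{i\}$ is $\hat u(T)/\sqrt v$ for $T\ni i$. The General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10) gives
$$\sum_T\rho^{2|T|}\hat u(T)^2\le\|u\|_{4/3}^2,\qquad\rho=\min(t,1-t)^{1/4}/\sqrt3.\tag{3}$$

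Finally, a log-concave density $p$ on the line, with distribution function $F$ and standard deviation $s$, satisfies (Bobkov, 1999, Proposition 4.1)
$$\min(F,1-F)\le\sqrt3\,s\,p.\tag{4}$$

**Lemma 2** *If $f$ has variation at most $V$ and $|J|=k\ge1$, then*
$$\Delta(f,J)\le\int_0^1\Delta_t(f,J)\,dt+V\sqrt{3/k}.$$

*Proof.* Given $S\cap J=x$, the parameter $t$ has a $\mathrm{Beta}(1+|x|,1+k-|x|)$ density $p_x$, with distribution function $F_x$. This density is log-concave and has variance at most $1/(4k)$. Draw $t,t'$ independently from it. With two independent families of arrival times outside $J$, set
$$S=x\cup\{i:\tau_i\le t\},\qquad S''=x\cup\{i:\tau_i\le t'\},\qquad S'=x\cup\{i:\tau'_i\le t'\}.$$
The pair $(S,S')$ is the one defining $\Delta(f,J)$, and $E|f(S'')-f(S')|=\int_0^1\Delta_t(f,J)\,dt$.

Given $x$, a point $y$ lies between $t$ and $t'$ with probability $2F_x(y)(1-F_x(y))$. By (4), this is at most $\sqrt{3/k}\,p_x(y)$. Applying (1) to the elements outside $J$ gives
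$$E|f(S)-f(S'')|\le\sqrt{3/k}\,\sum_x\Pr(x)\int_0^1p_x(y)\sum_{i\notin J}E_{\mu_y}\big(|D_if|\ \big|\ S\cap J=x\big)\,dy.$$
Since $\Pr(x)p_x(y)=\mu_y(S\cap J=x)$, the right side is at most $\sqrt{3/k}\int_0^1I(f,y)\,dy\le V\sqrt{3/k}$. □

### A.2 PROOF OF LEMMA 1

*Proof.* Let $Y\notin S$. In the binary setting, let $\mathcal H_S$ be the space of square-integrable functions of $(X,P,S)$, and let $\alpha_S=X/e_S-(1-X)/(1-e_S)$. In the linear setting, let $\mathcal H_S$ be the span of $1,X,P,S$, and let $\alpha_S=R/ER^2$, where $R$ is the residual of $X$ on $1,P,S$. In both settings $\alpha_S\in\mathcal H_S$, $E\alpha_S=0$ and $\theta(S)=E(\alpha_SY)$.

If $S\subseteq S'$, $Y\notin S'$ and $h\in\mathcal H_S$, then $E(\alpha_{S'}h)=E(\alpha_Sh)$. Indeed, both sides equal $E\{h(1,P,S)-h(0,P,S)\}$ in the binary setting, and the coefficient of $X$ in $h$ in the linear setting. So $\alpha_S$ is the projection of $\alpha_{S'}$ onto $\mathcal H_S$, and the increments of $\alpha$ along a chain are orthogonal.

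Take a chain and let $S_l$ be its last set not containing $Y$. If there is none, the chain contributes zero. For suitable signs, the first $l$ absolute changes sum to
$$E\Big\{(Y-EY)\sum_{j\le l}\pm(\alpha_{S_j}-\alpha_{S_{j-1}})\Big\}\le\mathrm{sd}(Y)\|\alpha_{S_l}\|_2.$$
The remaining changes sum to at most $|\theta(S_l)|\le\mathrm{sd}(Y)\|\alpha_{S_l}\|_2$. In the binary setting, $\mathrm{sd}(Y)\le1/2$ and $\|\alpha_S\|_2^2=E[1/\{e_S(1-e_S)\}]\le2/\eta$. In the linear setting, $\|\alpha_S\|_2\le1/\sigma$. □

### A.3 PROOF OF PROPOSITION 1

*Proof.* There are at most $r$ choices of $K$ and at most $r$ choices of $A$. The orientation of $H$ is uniform among the acyclic orientations in which every parental set is a clique. Call an edge $u\to v$ *covered* if $pa(v)=fa(u)$. By acyclicity, at most one covered edge enters each vertex.

*The conditional law.* Take a member of $\Omega_b$ and replace the order of the clique $K\setminus A$ by any other order. All parental sets remain cliques, and both conditions of Definition 2 are preserved.

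A directed cycle in the new orientation would have to leave $K\setminus A$ at some vertex $v$ and next re-enter it from some $a\in A$. The segment from $v$ to $a$, together with $a\to v$, would be a cycle in the old orientation. So the new orientation is acyclic and belongs to $\Omega_b$.

Hence, given $\Omega_b$, the order of $K\setminus A$ is uniform. Generate it by uniform arrival times, and let $t$ be the time of $X$. This shows that $S_{\mathcal G}\sim\nu_b$.

*The covering.* Given a DAG, take a maximal directed path $v_1\to\dots\to v_m$ of covered edges through $X$, possibly with $m=1$. Put $A=pa(v_1)$ and $K=fa(v_m)$. Then $K\setminus A=\{v_1,\dots,v_m\}$ and condition 1 holds. Condition 2 holds because the path cannot be extended backwards. It remains to check that $(A,K)$ is a block.

Suppose that the clique $K$ is not maximal. In a topological order, let $w$ be the first vertex outside $K$ that is adjacent to all of $K$. Since $w\notin pa(v_m)$, we have $v_m\to w$, and acyclicity gives $K\subseteq pa(w)$. Any further parent of $w$ would be an earlier vertex adjacent to all of $K$. So $pa(w)=K$, and the path extends to $w$, a contradiction.

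Suppose that $A\ne\emptyset$, and let $u$ be its last vertex. Then $A\subsetneq fa(u)$, so there is a vertex $w\in pa(u)\setminus A$. Both $w$ and $v_1$ are adjacent to all of $A$, and $w$ is not a descendant of $v_1$.

We claim that every edge $z\to y$ from a non-descendant of $v_1$ to a descendant of $v_1$ has $z\in A$. This is clear for $y=v_1$. Otherwise $y$ has a parent $y'$ that descends from $v_1$. The parents $z$ and $y'$ are adjacent, necessarily by $z\to y'$, and induction along a topological order proves the claim. Thus $A$ separates $v_1$ from $w$. It does so minimally, since all its members are common neighbors of these two vertices.

*The total weight.* If a DAG belongs to $\Omega_{(A,K)}$, then $K\setminus A$ forms a covered path through $X$ that cannot be extended backwards. Following covered edges backwards from $X$ therefore determines $A$ from the DAG.

Order the maximal cliques as in Section A.1. Assign each DAG to the block, among those whose subclasses contain it, with the earliest clique. Fix $b=(A,K)$ and a vertex $z\in K$ lying in no earlier clique. If $\mathcal G\in\Omega_b$ and $z\in fa(X)$, then $\mathcal G$ is assigned to $b$, because the clique of every competing block contains $fa(X)$.

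Given $\Omega_b$, the event $z\in fa(X)$ has probability $1$ if $z\in A\cup\{X\}$, and $1/2$ otherwise. Hence $\Pr(\Omega_b)\le2\Pr(\mathcal G\text{ is assigned to }b)$. Summing over $b$ completes the proof. □

### A.4 PROOF OF PROPOSITION 2

*Proof.* The case $V=0$ is trivial, so rescale to $V=1$. Put $f(S)=\theta(A\cup S)$ for $S\subseteq B$, and let $\delta=k^{-1/4}$.

*Step 1: smoothing.* The hypothesis controls $I_i(f,t)$ only on average over $t$, so we first smooth $f$. Draw $s$ uniformly from $[1-\delta,1]$, and keep each element of $S$ independently with probability $s$. Let $h(S)$ be the mean of $f$ on the resulting set. Then $I_i(h,t)\le E_s\{sI_i(f,st)\}$. A change of variables gives
$$\int_0^1I(h,t)\,dt\le1,\qquad t\,I_i(h,t)\le\phi_i/\delta.\tag{5}$$
For fixed $y$ and $s$, the set of $t\in[0,1]$ with $st\le y\le t$ has length at most $1-s$. Therefore (1) gives
$$\int_0^1E_{\mu_t}|f-h|\,dt\le E_s\int_0^1\!\!\int_{st}^tI(f,y)\,dy\,dt\le\delta.\tag{6}$$

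*Step 2: slicing.* For $j\in\mathbb Z$, let $u_j=\min\{1,\max(0,h/\delta-j)\}$. For all sets $S,S'$,
$$|h(S)-h(S')|=\delta\sum_j|u_j(S)-u_j(S')|.\tag{7}$$
At each set, at most one $u_j$ lies strictly between $0$ and $1$, so $\sum_ju_j(1-u_j)\le1/4$. For $a,a'\in[0,1]$ we have
$$|a-a'|\le a+a'-2aa'=(a-a')^2+a(1-a)+a'(1-a').$$
Together with (2), this yields
$$\Delta_t(h,J)\le\frac\delta2+2\delta\sum_j\sum_{T\not\subseteq J}\hat u_j(T)^2.\tag{8}$$

*Step 3: one slice.* Fix $u=u_j$ and $0<t<1$, and put $\Lambda=(\log k)/4$. Since $|D_iu|\le1$, (2) gives
$$\sum_{|T|>\Lambda v}\hat u(T)^2\le\frac1\Lambda\sum_i\|D_iu\|_2^2\le\frac{I(u,t)}\Lambda.$$
The number $\rho$ in (3) satisfies $v\log\rho^{-2}\le(\log3)/4+1/(2e)<1/2$. Applying (3) to $D_iu$ therefore gives
$$\sum_{T\ni i,\ |T|\le\Lambda v}\hat u(T)^2\le e^{\Lambda/2}\,v\,\|D_iu\|_{4/3}^2\le k^{1/8}\,I_i(u,t)\sqrt{t\,I_i(u,t)},$$
where we used $|D_iu|\le1$ and $v\le\sqrt t$. For $i\notin J$, (5) and (7) give $t\,I_i(u,t)\le\phi_i/\delta^2\le2k^{-1/2}$. Summing over $i\notin J$ and adding the terms of high degree, we obtain
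$$\sum_{T\not\subseteq J}\hat u(T)^2\le\Big(\frac4{\log k}+\sqrt2\,k^{-1/8}\Big)I(u,t).$$

*Step 4: summing.* By (7), $\delta\sum_jI(u_j,t)=I(h,t)$. Insert the last bound into (8), integrate over $t$, and use (5), (6) and Lemma 2. This gives
$$\Delta(f,J)\le\frac{5\delta}2+\frac8{\log k}+2\sqrt2\,k^{-1/8}+\sqrt{3/k}\le\frac8{\log k}+8k^{-1/8}.$$
Since $k^{-1/8}\log k\le8/e$, the right side is at most $32/\log k$. □

### A.5 PROOF OF PROPOSITION 3

*Proof.* Write $A_b,K_b,B_b$ for the sets belonging to block $b$. Let $J$ consist of:

- all the sets $J_b$;
- $L^5$ elements of each $B_b$;
- $L$ elements of each of $A_b\setminus A_{b'}$ and $K_b\setminus K_{b'}$, for every ordered pair of blocks.

Whenever a set has too few elements, take all of it. Then $J\subseteq N$, and the bound on $|J|$ holds.

Draw a block $b$ with probability $\pi_b$ proportional to $\Pr(\Omega_b)$, draw $S\sim\nu_b$, and put $x=S\cap J$. Let $(b',S')$ be a conditionally independent copy of $(b,S)$ given $x$. By Proposition 1, the law of $S_{\mathcal G}$ is at most twice the law of $S$. Taking $g(x)=E\{\theta(S)\mid x\}$ gives
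$$\mathrm{err}(J)\le2E|\theta(S)-\theta(S')|.$$

Let $D$ be the total variation distance between $\nu_b(\cdot\mid x)$ and $\nu_{b'}(\cdot\mid x)$. Under $\nu_b$, the conditional mean of $\theta(S)$ given $S\cap J_b$ approximates $\theta(S)$ with mean error at most $\gamma$. Two draws from $\nu_b(\cdot\mid x)$ thus have effects differing by at most $2\gamma$ on average. As all effects lie within $2V$ of each other,
$$\mathrm{err}(J)\le4\gamma+4V\,ED.\tag{9}$$
It remains to show that $ED\le(2M+6)/L$.

*Far pairs.* Call two blocks *far* if one of the four differences between their sets $A$ or between their sets $K$ has more than $L$ elements. For fixed blocks $b_1,b_2$,
$$\Pr(b=b_1,b'=b_2)=\sum_x\frac{\Pr(b_1,x)\Pr(b_2,x)}{\Pr(x)}\le\sum_x\min\{\Pr(b_1,x),\Pr(b_2,x)\}.$$
Suppose that $|A_{b_1}\setminus A_{b_2}|>L$, and let $T\subseteq J$ be the $L$ elements chosen from this difference. The event $T\subseteq x$ is certain under $b_1$, and has probability at most $\int_0^1t^L\,dt<1/L$ under $b_2$. If instead $T$ is chosen from a large difference $K_{b_1}\setminus K_{b_2}$, then $T\cap x=\emptyset$ is certain under $b_2$, and has probability less than $1/L$ under $b_1$.

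In every case, a far pair has probability at most $(\pi_{b_1}+\pi_{b_2})/L$. So $b$ and $b'$ are far with probability at most $2M/L$.

*Other pairs.* If $b$ and $b'$ are not far, then $A_b\setminus J=A_{b'}\setminus J$ and $B_b\setminus J=B_{b'}\setminus J$. Also, $B_b$ and $B_{b'}$ differ in at most $4L$ elements. If $B_b\subseteq J$, then $D=0$.

Otherwise $|B_b\cap J|\ge L^5$, and $D$ is at most the total variation distance between the two conditional laws of $t$. Under $b$ this law is $\mathrm{Beta}(1+n_1,1+n_0)$, where $n_1=|B_b\cap x|$ and $n_0=|B_b\cap(J\setminus x)|$. The parameters under $b'$ are reached by at most $4L$ unit changes.

Given $b$, the count $n_1$ is uniform on $\{0,\dots,|B_b\cap J|\}$. Hence $\min(n_0,n_1)<L^4+4L$ has probability at most $2(L^4+4L)/L^5\le4/L$. Outside this event, all intermediate parameters are at least $L^4$.

For $t\sim\mathrm{Beta}(\alpha,\beta)$, the distance between its law and $\mathrm{Beta}(\alpha+1,\beta)$ is
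$$\frac12E\Big|\frac t{Et}-1\Big|\le\frac12\sqrt{\frac\beta{\alpha(\alpha+\beta+1)}}\le\frac1{2\sqrt\alpha}.$$
The symmetric bound holds for a change in $\beta$. So outside the event above, $D\le4L/(2L^2)=2/L$. Altogether $ED\le(2M+4+2)/L$, and (9) completes the proof. □

### A.6 PROOF OF THEOREM 1

*Proof.* Let $k=\lceil e^{256/\varepsilon}\rceil$ and $L=\lceil64r^2/\varepsilon\rceil$. If $|B_b|\le k$, take $J_b=B_b$, so that $\Delta_b(J_b)=0$. Otherwise take the $k$ elements with the largest $\phi_i$. The others have $\phi_i\le V/k$, and Proposition 2 gives $\Delta_b(J_b)\le\varepsilon V/8$.

Since $M\le r^2$, Proposition 3 gives $\mathrm{err}(J)\le\varepsilon V$ with
$$|J|\le r^2k+r^2L^5+2r^4L\le r^{12}e^{C/\varepsilon}.\qquad\square$$

### A.7 PROOF OF THEOREM 2

We need the following lemma. For $t=1/2$ a bound of this type follows from Dinur et al. (2007). Here one set must work for every $t$.

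**Lemma 3** *Let $p$ be a polynomial of degree at most $m\ge1$ in the indicators $1_{i\in S}$, with $|p|\le1$ on the subsets of $B$. For $1\le k\le|B|$ there is a set $J$ of size $k$ such that $\Delta_t(p,J)\le C^m/\sqrt k$ for all $t\in(0,1)$.*

*Proof.* We first bound the influences as in Filmus et al. (2016). The multilinear extension of $p$ is bounded by $1$ on $[0,1]^B$. From a vertex of this cube, move at unit speed in all coordinates whose individual flips increase $p$. This gives a polynomial on $[0,1]$ of degree at most $m$. By Markov's polynomial inequality, its derivative at $0$ is at most $2m^2$ in absolute value. The same holds for the flips that decrease $p$, so $\sum_i|D_ip|\le4m^2$ everywhere.

Let $q=D_ip$. For $t\in[1/4,3/4]$, (3) and Hölder's inequality give
$$\rho^m\|q\|_2\le\|q\|_{4/3}\le\|q\|_1^{1/2}\|q\|_2^{1/2}.$$
Thus $\|q\|_2\le6^m\|q\|_1$ for these $t$.

The function $t\mapsto E_{\mu_t}q^2$ is a polynomial of degree at most $2m$. Interpolate it at the points $t_j=1/4+j/(4m)$, $0\le j\le2m$. On $[0,1]$, the absolute values of the Lagrange basis polynomials sum to at most $(8m)^{2m}/(2m)!\le(4e)^{2m}$. Hence
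$$a_i:=\max_{t\in[0,1]}\{E_{\mu_t}(D_ip)^2\}^{1/2}\le(24e)^m\sum_jI_i(p,t_j).$$
It follows that $\sum_ia_i\le(24e)^m(2m+1)4m^2\le C^m$. Let $J$ index the $k$ largest $a_i$. By (2),
$$\Delta_t(p,J)^2\le2v\sum_{i\notin J}a_i^2\le C^{2m}/k.\qquad\square$$

*Proof of Theorem 2.* Unit variances imply $\lambda\ge1/\kappa$, so $V\le2\sqrt\kappa$ by Lemma 1. For $S\in\mathcal S$, put $T=\{X\}\cup P\cup S$ and $\beta=\Sigma_{TT}^{-1}\Sigma_{TY}$, where $\Sigma$ is the covariance matrix. Then $\theta(S)=\beta_X$, also when $Y\in S$. Since $\beta^\top\Sigma_{TT}\beta\le1$, we have $\|\beta\|\le\sqrt\kappa$.

Let $m=\lceil\sqrt\kappa\log(2\sqrt\kappa/\varepsilon)\rceil$. The rescaled Chebyshev polynomial gives a polynomial $R$ of degree $m+1$ with $R(0)=1$ and
$$|R|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{m+1}\le\frac\varepsilon{\sqrt\kappa}\quad\text{on }[\lambda,\kappa\lambda].$$
Put $Q(z)=(1-R(z))/z$ and $p(S)=\{Q(\Sigma_{TT})\Sigma_{TY}\}_X$. Then $|\theta(S)-p(S)|\le\|R(\Sigma_{TT})\beta\|\le\varepsilon$, and so $|p|\le2\sqrt\kappa$. Moreover, $p$ has degree at most $m$ in the indicators of $S$, because
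$$(\Sigma_{TT}^j\Sigma_{TY})_X=\sum_{i_1,\dots,i_j\in T}\Sigma_{Xi_1}\Sigma_{i_1i_2}\cdots\Sigma_{i_jY}.$$

Let $k=\lceil\kappa C^{2m}/\varepsilon^2\rceil=(\kappa/\varepsilon)^{O(\sqrt\kappa)}$, with $C\ge1$ as in Lemma 3. If $|B_b|\le k$, take $J_b=B_b$. Otherwise apply Lemma 3 to $p(A_b\cup\cdot)/(2\sqrt\kappa)$, and then Lemma 2 to $\theta(A_b\cup\cdot)$. This gives a set $J_b$ of size $k$ with
$$\Delta_b(J_b)\le2\varepsilon+2\sqrt\kappa\,C^m/\sqrt k+2\sqrt{3\kappa/k}\le8\varepsilon.$$
Proposition 3 with $L=\lceil r^2\sqrt\kappa/\varepsilon\rceil$ now gives $\mathrm{err}(J)\le96\varepsilon$ and $|J|\le r^{12}(\kappa/\varepsilon)^{O(\sqrt\kappa)}$. Replace $\varepsilon$ by $\varepsilon/96$. □

### A.8 PROOF OF THEOREM 3

*Proof.* We give two constructions and then make them faithful.

*Dependence on $\varepsilon$.* In Example 1, let $\mathcal F$ partition $N$ into $m=2^w$ groups of size $w\ge3$. This is the tribes construction of Ben-Or & Linial (1985). All variables are binary, $r=1$, and $S_{\mathcal G}$ has law $\int_0^1\mu_t\,dt$.

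Suppose that $|J|\le m/2$. Choose $m/2$ groups disjoint from $J$, and call them hidden. With probability $1/(2w)$, the parameter $t$ lies in $[1/2,(1+1/w)/2]$, and then $1/m\le t^w\le e/m$. For such $t$, the probability that $S_{\mathcal G}$ contains none of $m/2$ specified groups is
$$\pi=(1-t^w)^{m/2}\in[0.18,0.61].$$
Reveal $t$ and all memberships outside the hidden groups, which can only help prediction. With probability $\pi$, no revealed group is contained in $S_{\mathcal G}$. The effect is then $1/2$ with conditional probability $\pi$, and $0$ otherwise. Therefore
$$\mathrm{err}(J)\ge\frac1{2w}\cdot0.18\cdot\frac{0.18}2>\frac{0.008}w.$$
Take $w=\lfloor0.005/\varepsilon\rfloor$, which is at least $3$ for small $\varepsilon$. Then $\mathrm{err}(J)>\varepsilon$ whenever $|J|\le2^{w-1}$.

*Dependence on $r$.* Let $m$ be the even number in $\{r_0,r_0+1\}$. Let $H$ consist of a path $Z_1-\dots-Z_m$ and a vertex $X$ adjacent to the whole path, so that $r=m-1\le r_0$. Attach $Y$ and $W$ as in Example 1.

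Set $Z_1=\dots=Z_{m/2}=Y=U$, let the other $Z_i$ be independent fair bits, and let $\Pr(X=1\mid Z_1,\dots,Z_m)=(1+2U)/4$. This distribution is Markov to the orientation with $Z_1\to X$, all $Z_i\to Z_{i+1}$, and $X\to Z_i$ for $i\ge2$. We have $\theta(\{Z_i\})=0$ in the first half of the path and $\theta(\{Z_i\})=1/2$ in the second.

There are $m$ orientations with $S_{\mathcal G}=\emptyset$, one for each singleton, and two for each adjacent pair. The total is $4m-2$. If $|J|\le m/4$, each half contains at least $m/4$ singletons disjoint from $J$, and all of them receive the prediction $g(\emptyset)$. Hence
$$\mathrm{err}(J)\ge\frac m4\cdot\frac1{4m}\cdot\frac12=\frac1{32}.$$

*Faithfulness.* In the first construction, use a DAG in which $X$ follows all the $Z_i$, and define the table of $X$ through the parity of the first group. In the second, use the DAG described above. Mix every conditional probability table with that of a fair bit, using a small positive weight.

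The distribution becomes strictly positive, and $\Pr(X=1\mid N)$ lies strictly between $1/4$ and $3/4$. By averaging, so do all the propensities. As the weight tends to zero, each $\theta(S)$ converges to its original value. Indeed, terms of the adjustment formula for configurations of positive limiting probability are continuous, and the other terms tend to zero.

For a DAG on binary variables, the unfaithful tables have Lebesgue measure zero (Meek, 1995). An arbitrarily small further perturbation therefore gives faithfulness and preserves overlap. Each $\mathrm{err}(J)$ changes by at most the largest change in $\theta$, so the strict inequalities $\mathrm{err}(J)>\varepsilon$ persist.

Choosing the better of the two constructions, $\mathrm{err}(J)\le\varepsilon$ forces
$$|J|>\max(2^{w-1},r_0/4)\ge(r_02^{w-3})^{1/2}\ge(r_0e^{1/\varepsilon})^c$$
for a sufficiently small universal $c$ and all $\varepsilon\le c$. □

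### A.9 PROOF OF THEOREM 4

*Proof.* Each block uses at most $(d+1)n$ evaluations in line 3 and $2^k$ in line 6. If $|B_b|\le k$, its table is exact. Suppose that $|B_b|>k$ and $V>0$.

The absolute changes along each sampled chain sum to at most $V$. So $\hat\phi_i\le V/k$ for every $i\notin J_b$. Each change lies in $[0,V]$, and Hoeffding's inequality gives
$$\Pr(\phi_i>\hat\phi_i+V/k\text{ for some }i)\le d\,e^{-2n/k^2}\le1/k.$$
Outside this event, Proposition 2 applies to $J_b$. On this event we still have $\Delta_b(J_b)\le2V$.

Given $J_b$, the expected error of the table under $\nu_b$ is exactly $\Delta_b(J_b)$. Bound the error for a DAG by the sum of the errors over all blocks whose subclasses contain it. Proposition 1 then gives
$$E|\hat\theta(\mathcal G)-\theta(S_{\mathcal G})|\le2\Big(\frac{32V}{\log k}+\frac{2V}k\Big)\le\frac{66V}{\log k}.\qquad\square$$
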